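\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Nn}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bY}{\mathbf Y}
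\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bi}{\boldsymbol\iota}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\pp}{\mathsf p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{Kinks or Staggered Breaks? Testing the Speed of Adjustment in Panel Data Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coefficient path that bends at one date and levels off at another can come from units that all adjust gradually, or from units that all jump at different dates. We ask how slowly the units must adjust before a panel can tell the difference. With $N$ units, a change of size $\delta$ and starting dates scattered over $L$ periods, the shortest detectable duration is of order
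$\delta^{-2}[N^{-1/2}+\{(1\wedge\delta^2L)/N\}^{1/3}]$,
whenever this exceeds a fixed number of periods. The upper and lower bounds hold in finite samples, match without logarithmic factors, and allow for regressors, fixed effects and short-range serial dependence. In the Gaussian location model with widely scattered dates we also find the exact asymptotic minimax power against duration $h$. It is $\Phi(\sqrt{N\delta^4h^3\omega/252}-z_\alpha)$, where $\omega$ is the least favourable probability that two draws from the posterior of a break date coincide. We show that $\omega\sim1/L$ when a unit reveals nothing about its own date and $\omega\sim\delta^2/6$ when it reveals the date approximately. The bound is attained by a test whose summands have mean exactly zero under every configuration of breaks.
\end{abstract}

\section{Introduction}

An average can move slowly even though none of its components does. If plants revise their workforce in one step, but not in the same month, industry employment adjusts smoothly \citep{Ham}. The same happens to the price level when firms reprice in turn \citep{CS}. A gradual movement in a pooled coefficient therefore has two readings. Either the typical unit spends many periods between the old regime and the new one, or no unit does and the slope reflects dispersion in timing. Only the first reading says anything about how fast agents adjust.

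The issue arises naturally in the panel kink model of \citet{Kad}. There the coefficient path is common to all units, continuous and piecewise linear, and its slopes are interpreted as speeds of structural change. Section 4.4 of that paper points out that a level break is a pair of adjacent kinks, so that abrupt and gradual change differ only in the length of one regime. Section 6.2 attributes an estimated seven-year slope to countries switching regime at different dates. Read together, these observations raise a question that the common-path model cannot answer. Can the panel determine whether each unit has two distant kinks or two adjacent ones, and how far apart must they be?

The structural change literature has treated the two halves of this question separately. Common breaks in panels are studied by \citet{Bai} and \citet{QS}, unit-specific break dates by \citet{JW}, and tests of a common date by \citet{JK}. These papers take the change to be abrupt. Abrupt and gradual change are compared by \citet{Hus}, \citet{SBK} and \citet{Chen}, but for a single series or regression function. In psychology and neuroscience it is well understood that averaged steps look like ramps, and the two have been compared by fitting models to individual records \citep{GFB,Lat}. We know of no result in these literatures on when the two can be distinguished at all.

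The closest theory concerns two other problems. When all ramps start together, staggering is a form of neglected heterogeneity, which is detected through second moments \citep{Che}. When they do not, the data are noisy shifted copies of a template, as in multi-reference alignment. The moment expansions of \citet{BNR} and \citet{Abbe} for that model are designed for signals whose total energy is small relative to the noise. \citet{DFZ} also cover low noise, with a logarithmic gap between the two regimes, for templates whose Fourier coefficients decay like $k^{-\beta}$ with $\beta<1/2$. A step has $\beta=1$, and in a long panel its energy is large although its date remains uncertain. We need a bound that holds at every energy, and we need its constant.

We make three contributions. The first is the minimax rate stated in the abstract, for a panel regression with fixed effects. A common ramp of length $h$ lies at squared distance of order $N\delta^2h$ from the nearest common break, which suggests a resolution of $\delta^{-2}N^{-1}$. Admitting staggered breaks worsens this to $\delta^{-2}N^{-1/2}$. If the ramps may be staggered too, it worsens to $\delta^{-2}N^{-1/3}$, and then no further, however long the sample. The second contribution is the exact minimax power in the Gaussian location model, together with a test that attains it. The third is the tool behind the lower bounds, Lemma~\ref{lem:spread}. It gives the $\chi^2$ divergence between a Gaussian mixture and a mean-preserving spread of it, with no restriction on the dimension or the diameter of the mixture.

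Section~\ref{sec:model} states the hypotheses, Section~\ref{sec:tests} constructs two tests, and Section~\ref{sec:results} gives their properties and the matching lower bounds. Section~\ref{sec:concl} concludes. The main proofs are in the Appendix.

\section{Model}\label{sec:model}

For units $i=1,\dots,N$ and dates $t=1,\dots,T$ we observe $y_{i,t}\in\R$ and $\bx_{i,t}\in\R^p$, with $p$ fixed, where
\begin{equation}\label{eq:model}
y_{i,t}=\mu_i+\bx_{i,t}'\bt_{i,t}+\varepsilon_{i,t},\qquad
\bt_{i,t}=\bb_i+\bd_i\min\Bigl\{\frac{(t-a_i)_+}{h_i},1\Bigr\}.
\end{equation}
The path of unit $i$ has kinks at the integer dates $a_i\ge1$ and $a_i+h_i\le T$, and slope $\bd_i/h_i$ between them. We call $h_i$ its \emph{duration}. A duration of one is a level break. If $(\bb_i,\bd_i,a_i,h_i)$ does not depend on $i$, then \eqref{eq:model} is the model of \citet{Kad} with two kinks and flat outer regimes. The case $p=1$, $x_{i,t}=1$ is the \emph{location model}.

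Fix a constant $\bar c\ge3$, a size $\delta\in(0,1]$, an integer $h\ge2$, and a set $\W\subseteq\{1,\dots,T-h\}$ of $L$ consecutive dates. All parameters are nonrandom and unknown, with $\mu_i$ unrestricted, $\|\bb_i\|\le\bar c$ and $\|\bd_i\|\le\bar c\delta$. We test
\begin{align*}
H_0&:\ h_i=1\text{ for all }i,\\
H_1&:\ h_i\ge h,\ \|\bd_i\|\ge\delta\text{ and }a_i\in\W\text{ for all }i.
\end{align*}
The break dates under $H_0$ are arbitrary. Under $H_1$, the value $L=1$ gives a common starting date and $L=T-h$ leaves the dates free. In the location model, $H_1^*$ denotes the part of $H_1$ on which $h_i=h$ and $\delta_i=\delta$ for all $i$.

Write $s_a(t):=\mathbf 1\{t>a\}$ for a step and $g_a(t):=\min\{(t-a)_+/h,1\}$ for a ramp, both viewed as vectors. The next proposition shows that the average path cannot separate the hypotheses, and it computes the second moments that can.

\begin{proposition}[Ramps as averages of steps]\label{prop:avg}
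Let $\xi,\xi'$ be independent and uniform on $\{0,\dots,h-1\}$, and let $a\in\W$. Then $s_{a+\xi}$ has mean $g_a$ and covariance matrix $\bK_a$ with entries $g_a(s\wedge t)\{1-g_a(s\vee t)\}$. The sum of the entries with $t-s=d$ is
\begin{equation}\label{eq:k}
k(d)=\E(\xi'-\xi-|d|)_+=\frac{n(n^2-1)}{6h^2},\qquad n=(h-|d|)_+ .
\end{equation}
As $h\to\infty$, both $\Xi:=\sum_{d\ne0}k(d)^2$ and $\sum_dk(d)^2$ are asymptotic to $h^3/126$.
\end{proposition}

\begin{proof}
The mean and covariance follow from $\P(a+\xi<t)=g_a(t)$. For $d\ge0$, the $(s,s+d)$ entry equals $\P(a+\xi<s\le a+\xi'-d)$, and summing over $s$ gives the first expression. Summing the entries directly gives $h^{-2}\sum_{j=1}^{n-1}j(n-j)$, which is the second. The last claim is a Riemann sum for $2\int_0^1(x^3/6)^2dx=1/126$.
\end{proof}

\section{Tests}\label{sec:tests}

A single jump cannot move a path over two separated stretches of time, whereas a ramp moves it the same way over both. Both tests therefore multiply separated increments. Bipower variation removes jumps by a similar device \citep{BNS}. The difficulty here is that most products contain only noise, so each unit's own data must be used to select the relevant ones, and the selection must not bias them.

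Throughout, $\bi$ is a vector of ones, $\bC$ is the centering matrix of the appropriate order, $\Phi$ is the standard normal distribution function, and $z_\alpha:=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1/2)$. We set
\[
\ell:=L\wedge\delta^{-2},
\]
which is the order of the uncertainty that remains about a unit's break date once its data have been seen.

\subsection{A test for the regression model}\label{sec:test1}

For each scale $H\in\{h,2h,4h,\dots\}$ with $H\le T$, put $q:=\lfloor H/30\rfloor$, $r:=3q$ and $n:=\lfloor T/r\rfloor$. Cell $j\le n$ consists of the dates $(j-1)r+1,\dots,jr$, and is summarised by
\[
\bY_{i,j}:=\frac1{2q}\sum_{t=(j-1)r+1}^{(j-1)r+q}(\bx_{i,t+q}-\bx_{i,t})(y_{i,t+q}-y_{i,t}).
\]
In the location model we use instead the mean of $y_{i,t}$ over the first $2q$ dates of the cell. For even $j\le n-6$ define
\[
V_{i,j}:=(\bY_{i,j+2}-\bY_{i,j})'(\bY_{i,j+6}-\bY_{i,j+4}).
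\]

We retain a set $\mathcal J_{i,H}$ of these even indices. If $L\le\delta^{-2}$, it consists of those $j$ for which $(j-1)r$ is within $2r$ of $\W$. If $L>\delta^{-2}$, we use the $n':=\lceil n/2\rceil$ odd cells to date the unit roughly. Let $Z\in\R^{n'}$ be one coordinate of the sequence $\bY_{i,1},\bY_{i,3},\dots$, or its negative, and minimise
\begin{equation}\label{eq:loc}
\|\bC(Z-\delta_0s_e)\|^2\quad\text{over }e\in\{0,\dots,n'-1\},\qquad\delta_0:=\delta/(\bar c\sqrt p).
\end{equation}
This gives $2p$ minimisers. We retain $j$ if $j/2$ is within $D:=\lceil C_1(1+\ell/H)\rceil$ of one of them, where distance is measured modulo $n'$ and $C_1$ is a large constant. The test rejects when
\begin{equation}\label{eq:test1}
\sum_{i=1}^N\sum_H\sum_{j\in\mathcal J_{i,H}}V_{i,j}>\frac{c_0N\delta^2}8,\qquad c_0:=(20\bar c)^{-2}.
\end{equation}

\subsection{An efficient test for the location model}\label{sec:test2}

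Splitting the cells into odd and even wastes a fixed share of the information. To avoid this, we date each unit from its means over blocks of length $B$ and measure its shape from the contrasts within blocks. We will take $h\ll B\ll\ell$, so that neither task loses anything to first order.

Let $B_0:=\lceil h^{1/4}B^{3/4}\rceil$. Define a taper and a lag weight by
\[
\phi_s:=\min\{s/B_0,\,(B-s)/B_0,\,1\}_+,\qquad m(d):=\sum_{e\ge1}k(e)(|d|-e)_+ .
\]
Note that $m(0)=m(\pm1)=0$. The shape statistic of the window $\{j+1,\dots,j+B\}$ is
\begin{equation}\label{eq:U}
U_{i,j}:=\sum_{s,t=1}^{B-1}\phi_s\phi_t\,m(s-t)\,(y_{i,j+s+1}-y_{i,j+s})(y_{i,j+t+1}-y_{i,j+t}).
\end{equation}
The taper does not affect a ramp that starts in the \emph{core} $\mathcal C_j:=\{j+B_0,\dots,j+B-B_0-h\}$. We use every window whose core meets $\W$.

Cut the sample after each date congruent to $j$ modulo $B$, and let $\bPi_j$ be the projection that replaces each observation by the mean of its block. For a probability vector $\pi$ on $\W$, extended by zero, and with $\by_i:=(y_{i,1},\dots,y_{i,T})'$, set
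\begin{equation}\label{eq:w}
w_{i,j}:=\frac{\sum_{a\in\mathcal C_j}\pi_a\exp\{-\frac12\|\bC\bPi_j(\by_i-\delta g_a)\|^2\}}{\sum_{a\in\W}\pi_a\exp\{-\frac12\|\bC\bPi_j(\by_i-\delta g_a)\|^2\}} .
\end{equation}
This is the posterior probability of the core given the centred block means, in the working model $a\sim\pi$, $\by_i\sim\Nn(\delta g_a,\bI)$. We choose $\pi=\pi^*$ to minimise
\begin{equation}\label{eq:F}
F(\pi):=B^{-1}\sum_j\E\,w_{i,j}^2,
\end{equation}
with the expectation taken in the working model. This is a convex problem that does not involve the data. Finally, let
\begin{equation}\label{eq:test2}
\psi_i:=(Bh)^{-3/2}\sum_jw_{i,j}U_{i,j},\qquad
\mathcal Z:=\frac{\sum_i\psi_i}{(\sum_i\psi_i^2+N^{2/3})^{1/2}},
\end{equation}
and reject when $\mathcal Z>z_\alpha$. The term $N^{2/3}$ protects the level when a few units would otherwise dominate the sum.

\section{Asymptotic results}\label{sec:results}

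The letter $C$ denotes a constant that depends at most on $p$, $\bar c$ and the dependence range $m_0$ below, and may change from line to line. In limits, $T$, $\W$, $h$, $\delta$ and $B$ may all depend on $N$.

\subsection{The shortest detectable duration}

\begin{assumption}[Errors and regressors]\label{ass:reg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Units are independent, and each sequence $(\bx_{i,t},\varepsilon_{i,t})_t$ is $m_0$-dependent.
\item $\|\bx_{i,t}\|\le\bar c$, $\E\varepsilon_{i,t}=0$, $\E\bx_{i,t}\varepsilon_{i,t}=\mathbf 0$ and $\E\varepsilon_{i,t}^2\le\bar c$.
\item Either the model is the location model, or the mean and the covariance matrix $\bS_i$ of $\bx_{i,t}$ do not depend on $t$ and $\bS_i\succeq\bar c^{-1}\bI$.
\end{enumerate}
\end{assumption}

The errors may be heteroskedastic across units and over time, and their distribution is unknown. The information that one unit carries about the hypotheses turns out to be
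\begin{equation}\label{eq:info}
\I:=1\wedge\frac{\delta^4h^3}{h+\ell}.
\end{equation}

\begin{theorem}[Minimax rate]\label{thm:rate}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let Assumption~\ref{ass:reg} hold, let $h\ge30(m_0+1)$, and let $C_1$ be large enough in terms of $p$, $\bar c$ and $m_0$. Then the test \eqref{eq:test1} errs with probability at most $C/(N\I)$ at every point of $H_0$ and of $H_1$.
\item Let $\|\bx_{i,t}\|\le\bar c$, and let the errors be i.i.d.\ $\Nn(0,1)$ and independent of the regressors. Then every test satisfies
\[
\sup_{H_0}\P(\text{reject})+\sup_{H_1}\P(\text{accept})\ge1-C\sqrt{N\I}.
\]
\end{enumerate}
\end{theorem}

As $N\to\infty$, we have $N\I\to\infty$ if and only if $h/h^*\to\infty$, and $N\I\to0$ if and only if $h/h^*\to0$, where
\begin{equation}\label{eq:hstar}
h^*:=\frac1{\delta^2}\Bigl\{\frac1{\sqrt N}+\Bigl(\frac{1\wedge\delta^2L}N\Bigr)^{1/3}\Bigr\}.
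\end{equation}
Dispersion in the starting dates is thus free while $\delta^2L\le N^{-1/2}$. Its cost then grows like $L^{1/3}$, and stops growing at $\delta^2L=1$, where units begin to reveal their own dates. The sample length $T$ does not appear.

\begin{remark}[Exact recovery of kinks that no unit has]\label{rem:source}
Take $L=1$. The proof of part (b) shows that a panel with common kinks at $a$ and $a+h$ is within total variation distance $C\sqrt N\delta^2h$ of a panel with breaks at the independent dates $a+\xi_i$. With $\zeta_1=2$, the tuning conditions under which \citet{Kad} proves exact recovery can be met if $N(\delta/h)^2/T^{5/2}\to\infty$. This is compatible with $\sqrt N\delta^2h\to0$, for example when $\delta=N^{-1/3}$ and $h\asymp T\asymp N^{1/20}$. Suppose that the other assumptions of that paper hold for the first panel. Then its estimator, applied to the second panel, also returns exactly the kinks $a$ and $a+h$ with probability tending to one, and the estimated slope has the same limit law. The estimate describes the average path correctly. Yet every unit jumps, and no test can discover this.
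\end{remark}

\begin{remark}[Serial dependence]
A lower bound on $h$ of order $m_0$ cannot be dropped from part (a). In the location model, $\delta(s_{a+\xi}-g_a)$ has mean zero and is supported on $h-1$ consecutive dates. If $h\le m_0+2$, adding it to standard normal errors gives errors that satisfy Assumption~\ref{ass:reg}, and turns a panel of ramps into a mixture of panels of breaks.
\end{remark}

\subsection{Exact minimax power}

We now turn to constants, in the range of \eqref{eq:hstar} where the cube root dominates.

\begin{assumption}[Short transitions]\label{ass:sharp}
The model is the location model, $\W\subseteq[B,T-B]$, and, as $N\to\infty$, we have $h\to\infty$, $B/h\to\infty$, $B/L\to0$ and $\delta^2B\to0$.
\end{assumption}

A suitable $B$ exists whenever $h$ is negligible relative to $L$, to $\delta^{-2}$, and to the distance from $\W$ to the ends of the sample. The condition $\delta^2h\to0$ says that no single unit reveals its shape. It holds automatically when $h\asymp h^*$. Nothing is assumed about $\delta^2L$.

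\begin{theorem}[Level]\label{thm:size}
Let Assumption~\ref{ass:sharp} hold. Suppose that the errors are independent across units and i.i.d.\ within each unit, with mean zero and fourth moment at most $\bar c$.
\begin{enumerate}[label=(\alph*)]
\item If $h_i=1$, then $\E\psi_i=0$, whatever the values of $\mu_i$, $a_i$ and $\delta_i$.
\item If the errors are normal, or if $L/B=o(N^{1/3})$, then $\limsup\,\sup_{H_0}\P(\mathcal Z>z_\alpha)\le\alpha$.
\end{enumerate}
\end{theorem}

The weights and the shape statistics use the same observations, but part (a) holds exactly in finite samples. In particular, the level does not depend on the working model being correct.

Power depends on how well a unit can date its own break. Draw $a\sim\pi$, observe $Y\sim\Nn(\delta\bC s_a,\bI)$, and define
\begin{equation}\label{eq:omega}
\omega:=\min_\pi\ \E\sum_{b\in\W}\P(a=b\mid Y)^2,
\end{equation}
where $\pi$ ranges over the probability vectors on $\W$. Thus $\omega$ is the probability that two posterior draws coincide, under the least favourable prior. The matrix $\bC$ accounts for the fixed effect.

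\begin{proposition}[The coincidence probability]\label{prop:omega}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $1\le L\omega\le e^{3\delta^2L}$.
\item If $\delta\to0$ and $\delta^2L\to\infty$, then $\omega/\delta^2\to1/6$.
\item If $T\to\infty$, $L/T\to1$ and $\delta^2T\to\lambda<\infty$, then, with $\mathbb B$ a Brownian bridge,
\[
T\omega\to\Omega(\lambda):=\E\Bigl[\Bigl(\int_0^1e^{\sqrt\lambda\,\mathbb B(u)-\lambda u(1-u)/2}\,du\Bigr)^{-1}\Bigr].
\]
\end{enumerate}
\end{proposition}

\begin{theorem}[Exact minimax power]\label{thm:sharp}
Let Assumption~\ref{ass:sharp} hold with i.i.d.\ $\Nn(0,1)$ errors, and suppose that
\[
\frac{N\delta^4h^3\omega}{252}\to\gamma^2,\qquad\gamma\in(0,\infty].
\]
\begin{enumerate}[label=(\alph*)]
\item Every sequence of tests with $\limsup\,\sup_{H_0}\P(\text{reject})\le\alpha$ satisfies
\[
\limsup\,\inf_{H_1^*}\P(\text{reject})\le\Phi(\gamma-z_\alpha).
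\]
\item The test \eqref{eq:test2} satisfies $\inf_{H_1^*}\P(\mathcal Z>z_\alpha)\to\Phi(\gamma-z_\alpha)$.
\end{enumerate}
\end{theorem}

The noncentrality has two factors. The shape of the transition enters through $\delta^4h^3/252$, and all the uncertainty about dates and fixed effects enters through $\omega$. Substituting Proposition~\ref{prop:omega} gives closed forms.

\begin{corollary}[Sharp constants]\label{cor:const}
In the setting of Theorem~\ref{thm:sharp},
\[
\gamma^2=\begin{cases}
\lim N\delta^4h^3/(252L)&\text{if }\delta^2L\to0,\\[2pt]
\lim N\delta^4h^3\,\Omega(\lambda)/(252T)&\text{if }L/T\to1\text{ and }\delta^2T\to\lambda<\infty,\\[2pt]
\lim N(\delta^2h)^3/1512&\text{if }\delta^2L\to\infty.
\end{cases}
\]
\end{corollary}

In the last case, power $1-\beta$ requires $N\sim1512(z_\alpha+z_\beta)^2/(\delta^2h)^3$ units. Halving the duration to be detected multiplies the required cross-section by eight. A long panel with unrestricted dates is exactly as informative as the first formula would suggest for $L=6/\delta^2$.

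\section{Conclusion}\label{sec:concl}

The slope of a pooled coefficient path measures how fast the average moves. We have determined how much data is needed to attribute a gradual movement to the units themselves. The threshold duration is \eqref{eq:hstar}, and it can exceed the length of a regime whose two kinks are dated without error. The rate holds in a regression with fixed effects. The exact constant is proved only for the Gaussian location model, against alternatives with a common size and duration. Both tests are tuned to a given $\delta$ and $h$ and assume independent units with one transition each. We have not studied their behaviour by simulation.

\appendix
\section{Proofs of the main results}

\subsection*{Three lemmas on Gaussian mixtures}

Consider finitely many vectors $\theta_a$ with prior weights $\pi_a$, and let $P:=\sum_a\pi_a\Nn(\theta_a,\bI)$. Write $f_P$ for its density, $\varphi_\theta$ for the density of $\Nn(\theta,\bI)$, and $\pp_a:=\pi_a\varphi_{\theta_a}/f_P$ for the posterior probabilities. The \emph{overlap}
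\[
\nu(a,b):=\E_P[\pp_a\pp_b]=\pi_a\pi_b\int\varphi_{\theta_a}\varphi_{\theta_b}/f_P
\]
is a probability distribution on pairs.

\begin{lemma}[Mean-preserving spreads]\label{lem:spread}
Let $u_a$ be finitely supported random vectors with mean zero, and let $(v_a)$ be an independent copy of $(u_a)$. Suppose that, surely and for all $a,b,c$,
\[
|\ip{\theta_b-\theta_c}{u_a}|\le\epsilon,\qquad|\ip{u_a}{v_b}|\le\epsilon,\qquad\text{where }\epsilon\le1/8 .
\]
Put $\widetilde P:=\sum_a\pi_a\E\,\Nn(\theta_a+u_a,\bI)$, $\Lambda:=d\widetilde P/dP-1$ and $Q:=\frac12\sum_{a,b}\nu(a,b)\E\ip{u_a}{v_b}^2$. Then, for an absolute constant $C$,
\[
|\E_P\Lambda^2-Q|\le C(\epsilon^2\sqrt Q+\epsilon^4),\qquad\E_P\Lambda^4\le C\epsilon^4 .
\]
\end{lemma}

\begin{proof}
We have
\[
\E_P\Lambda^2=\sum_{a,b}\pi_a\pi_b\,\E\int\frac{(\varphi_{\theta_a+u_a}-\varphi_{\theta_a})(\varphi_{\theta_b+v_b}-\varphi_{\theta_b})}{f_P}.
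\]
Fix $a,b$ and write $u=u_a$, $v=v_b$. For real $s,t$, the substitution $y\mapsto y+su+tv$ gives
\[
\pi_a\pi_b\int\frac{\varphi_{\theta_a+su}\,\varphi_{\theta_b+tv}}{f_P}=\E_P[\pp_a\pp_b\,G(s,t)],\qquad G(s,t):=e^{st\ip uv}R(s,t),
\]
where
\[
R(s,t):=\Bigl[\sum_c\pp_c\exp\{s\ip{\theta_c-\theta_b}u+t\ip{\theta_c-\theta_a}v\}\Bigr]^{-1}.
\]
The exponents in $R$ do not involve $y$. For complex $s,t$ of modulus at most $1/(4\epsilon)$ they have modulus at most $1/2$, so the bracket is within $e^{1/2}-1<2/3$ of one. By Cauchy's estimates, the Taylor coefficients of $R$ satisfy $R_{00}=1$ and $|R_{jk}|\le3(4\epsilon)^{j+k}$, uniformly in $y$.

The pair $(a,b)$ contributes the expectation of $\pp_a\pp_b$ times
\[
G(1,1)-G(1,0)-G(0,1)+G(0,0)=\sum_{j,k\ge1}G_{jk}.
\]
The Taylor coefficient $G_{jk}$ is a homogeneous polynomial of degree $j$ in $u$ and degree $k$ in $v$. The terms with $j=1$ or $k=1$ therefore have mean zero over $(u,v)$. The remaining terms sum to
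\begin{align*}
\sum_{n\ge0}\frac{\ip uv^n}{n!}\sum_{j,k\ge(2-n)_+}R_{jk}
&=O(\epsilon^4)+O(\epsilon^2|\ip uv|)+\tfrac12\ip uv^2\{1+O(\epsilon)\}+O(|\ip uv|^3)\\
&=\tfrac12\ip uv^2+O(\epsilon^2|\ip uv|+\epsilon^4).
\end{align*}
Averaging over $\nu$ and using the Cauchy--Schwarz inequality proves the first claim.

For the second, $\Lambda(y)=\sum_a\pp_a(y)\eta_a(y-\theta_a)$ with $\eta_a(z):=\E\exp\{\ip{u_a}z-\|u_a\|^2/2\}-1$. By Jensen's inequality, $\E_P\Lambda^4\le\sum_a\pi_a\|\eta_a\|_4^4$, with norms taken under the standard normal law. The Hermite component $\eta_a^{(n)}$ of degree $n\ge1$ has squared $L^2$ norm $\E\ip{u_a}{v_a}^n/n!$, and the components of degree zero and one vanish. The hypercontractive inequality $\|\eta\|_4^2\le\sum_n3^n\|\eta^{(n)}\|_2^2$ of \citet{Nel} gives $\|\eta_a\|_4^2\le C\epsilon^2$.
\end{proof}

The next lemma uses the Gaussian interpolation behind the convexity inequality of \citet{Kah}.

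\begin{lemma}[Stability of the overlap]\label{lem:stab}
Let $(\theta_a)$ and $(\theta_a')$ be two families with the same prior, such that $\bigl|\|\theta_a-\theta_b\|^2-\|\theta'_a-\theta'_b\|^2\bigr|\le\eta$ for all $a,b$. Then their overlaps satisfy $e^{-3\eta}\nu\le\nu'\le e^{3\eta}\nu$. The hypothesis holds with $\eta=8\delta^2D$ if $\theta_a=\delta\bC f_a$ and $\theta'_a=\delta\bC f'_a$, where $f_a,f'_a\in[0,1]^T$ and $\|f_a-f'_a\|_1\le D$.
\end{lemma}

\begin{proof}
Fix $a,b$, let $\Gamma_{cd}:=\ip{\theta_c-\theta_a}{\theta_d-\theta_a}$, and let $X\sim\Nn(0,\Gamma)$. Integrating $\varphi_{\theta_a}/f_P$ against $\varphi_{\theta_b}$ gives
\begin{equation}\label{eq:nurep}
\nu(a,b)=\pi_a\pi_b\,\E\Bigl[\Bigl(\sum_c\pi_ce^{\Gamma_{cb}}e^{X_c-\Gamma_{cc}/2}\Bigr)^{-1}\Bigr].
\end{equation}
By polarisation, $|\Gamma_{cd}-\Gamma'_{cd}|\le3\eta/2$. Replacing $e^{\Gamma_{cb}}$ by $e^{\Gamma'_{cb}}$ thus changes \eqref{eq:nurep} by a factor of at most $e^{3\eta/2}$. Next let $X^\tau\sim\Nn(0,\Gamma^\tau)$ with $\Gamma^\tau:=(1-\tau)\Gamma+\tau\Gamma'$, and put $M_c:=\pi_ce^{\Gamma'_{cb}}e^{X^\tau_c-\Gamma^\tau_{cc}/2}$ and $M:=\sum_cM_c$. Gaussian integration by parts gives
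\[
\Bigl|\frac d{d\tau}\E M^{-1}\Bigr|=\Bigl|\sum_{c,d}(\Gamma'_{cd}-\Gamma_{cd})\,\E[M_cM_dM^{-3}]\Bigr|\le\frac{3\eta}2\,\E M^{-1}.
\]
Integrating over $\tau\in[0,1]$ gives a second factor $e^{3\eta/2}$. For the last statement, put $x=f_a-f_b$ and $x'=f'_a-f'_b$. Then $\bigl|\|\bC x\|^2-\|\bC x'\|^2\bigr|\le\|\bC(x+x')\|_\infty\|x-x'\|_1\le8D$.
\end{proof}

\begin{lemma}[Enlarging the set of dates]\label{lem:enl}
Let $\W^+\supseteq\W$ consist of $L^+\le L+D$ consecutive integers. Let $(f,J)$ be a finitely supported random pair in $[0,1]^T\times\W^+$ with $\|f-s_J\|_1\le D$, and, given the pair, let $Y\sim\Nn(\delta\bC f,\bI)$. Then
\[
\E\sum_j\P(J=j\mid Y)^2\ge\frac L{L+D}\,e^{-48\delta^2D}\,\omega .
\]
\end{lemma}

\begin{proof}
Couple the uniform laws on $\W^+$ and $\W$ through their quantile functions. The resulting transition matrix $\mathbf R$ from $\W^+$ to $\W$ moves points by at most $D$, and has row sums $1$ and column sums $L^+/L$. Draw $J'$ from row $J$ of $\mathbf R$. If the row vector $\pp$ is the posterior of $J$, then $\pp\mathbf R$ is the posterior of $J'$, and $\|\pp\mathbf R\|^2\le(L^+/L)\|\pp\|^2$ by the Cauchy--Schwarz inequality.

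Index the mixture by the triple $(f,J,J')$. Then $\E\|\pp\mathbf R\|^2$ is the overlap mass of the pairs of triples that share $J'$. Since $\|f-s_{J'}\|_1\le2D$, Lemma~\ref{lem:stab} shows that replacing $f$ by $s_{J'}$ changes this mass by a factor of at most $e^{48\delta^2D}$. After the replacement the mass is at least $\omega$, by \eqref{eq:omega}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rate}}

\begin{proof}[Proof of part (a)]
In the first three steps we fix a unit and a scale $H$. Note that $q>m_0$ and $H/20\le r\le H/10$. In the location model we set $\bS_i=1$.

\emph{Step 1: the cells.} Dates $t$ and $t+q$ are independent, so each summand of $\bY_{i,j}$ in the regression case has mean $\bS_i(\bt_{i,t}+\bt_{i,t+q})$. It does not involve $\mu_i$, has bounded second moment, and is correlated with at most $C$ other summands. Hence, in either case,
\[
\E\bY_{i,j}=\mathbf b_i+G_j\bS_i\bd_i,\qquad\E\|\bY_{i,j}-\E\bY_{i,j}\|^2\le C/H .
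\]
Here $\mathbf b_i$ does not depend on $j$, and $G_j\in[0,1]$ is the average of $\min\{(t-a_i)_+/h_i,1\}$ over the first $2q$ dates of cell $j$. The $G_j$ are nondecreasing. The $\bY_{i,j}$ are independent across $j$, because the last $q$ dates of each cell are unused.

\emph{Step 2: the products.} By Step 1,
\[
\E V_{i,j}=\|\bS_i\bd_i\|^2(G_{j+2}-G_j)(G_{j+6}-G_{j+4})\ge0 .
\]
Under $H_0$ one of the two differences is zero. Under either hypothesis,
\[
\Var V_{i,j}\le C\{H^{-2}+\delta^2H^{-1}(G_{j+6}-G_j)\}.
\]
The sum of $G_{j+6}-G_j$ over even $j$ is at most $3$, and $V_{i,j}$ and $V_{i,j'}$ are independent if $|j-j'|>6$. The set $\mathcal J_{i,H}$ is independent of the even cells and has at most $C(1+\ell/H)$ elements. Therefore $R_{i,H}:=\sum_{j\in\mathcal J_{i,H}}(V_{i,j}-\E V_{i,j})$ has mean zero and
\begin{equation}\label{eq:RH}
\E R_{i,H}^2\le C\{(H+\ell)H^{-3}+\delta^2H^{-1}\}.
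\end{equation}

\emph{Step 3: the informative product is retained.} Let $H_1$ hold and take the scale with $H\le h_i<2H$. Let $j^*$ be the smallest even $j$ with $(j-1)r\ge a_i$. Then $(j^*-1)r<a_i+2r$ and $(j^*+6)r<a_i+9r\le a_i+h_i$. Cells $j^*,\dots,j^*+6$ thus lie within the ramp, and
\[
\E V_{i,j^*}=\|\bS_i\bd_i\|^2(2r/h_i)^2\ge c_0\delta^2 .
\]
We claim that $\P(j^*\in\mathcal J_{i,H})\ge1/2$. This is immediate if $L\le\delta^{-2}$.

Otherwise, one of the $2p$ signed coordinates has the form $Z=b\bi+\delta_1G+\zeta$, where $\delta_0\le\delta_1\le C\delta$, $G:=(G_1,G_3,\dots)'$, and $\zeta$ has independent centred entries with variances at most $C/H$. Put $e^*:=j^*/2$. The ramp meets at most $C$ cells, so $\|G-s_{e^*}\|_1\le C$. Let $O(e)$ be $-1/(2\delta_0)$ times the criterion \eqref{eq:loc}, and write $x_e:=\bC(s_e-s_{e^*})$. Expanding the squares,
\[
O(e)-O(e^*)=(\delta_1-\delta_0)\ip{x_e}{s_{e^*}}-\tfrac12\delta_0\|x_e\|^2+\delta_1\ip{x_e}{G-s_{e^*}}+\ip{x_e}\zeta .
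\]
The first term is nonpositive, because $\ip{\bC s_e}{s_{e^*}}=(e\wedge e^*)\{1-(e\vee e^*)/n'\}$ is largest at $e=e^*$. If $d\le n'/2$ is the distance from $e$ to $e^*$ modulo $n'$, then $\|x_e\|^2=d(1-d/n')\ge d/2$. The third term is at most $C\delta$. The fourth equals $\pm(S_d-d\bar\zeta)$, where $S_d$ sums $\zeta$ over the shorter arc from $e^*$ to $e$ and $\bar\zeta$ is the mean of $\zeta$.

We may assume $D\le n'$, since otherwise every index is retained. For sums of independent centred variables with variances at most $v$, the inequality of \citet{HR} gives $\P(\max_{d\ge D}|S_d|/d\ge x)\le2v/(x^2D)$. Apply it in both directions from $e^*$, and apply Chebyshev's inequality to $\bar\zeta$. Outside an event of probability $C/(H\delta^2D)\le C/C_1$, we get $|S_d|\le\delta_0d/16$ for all $d\ge D$ and $|\bar\zeta|\le\delta_0/16$. Then $O(e)-O(e^*)\le-\delta_0d/8+C\delta$ for $d\ge D$. The constants in this step do not depend on $C_1$. For $C_1$ large, the last bound is negative and the exceptional probability is at most $1/2$, which proves the claim.

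\emph{Step 4: conclusion.} The bound \eqref{eq:RH} at least halves when $H$ doubles. By Minkowski's inequality over scales and independence over units, $R:=\sum_i\sum_HR_{i,H}$ satisfies
\[
\E R^2\le CN\{(h+\ell)h^{-3}+\delta^2h^{-1}\}\le CN\delta^4/\I,
\]
where we used $\delta^2/h\le\delta^4+h^{-2}$. Hence $\P(|R|\ge c_0N\delta^2/8)\le C/(N\I)$. Under $H_0$ the test statistic equals $R$. Under $H_1$ it is at least $R+c_0\delta^2N'$, where $N'$ counts the units whose index $j^*$ is retained. By Step 3 and Chebyshev's inequality, $\P(N'<N/4)\le4/N\le4/(N\I)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Put $\rho:=\delta^2h$. Since $\ell\le\delta^{-2}$, we have $\I\ge1\wedge\rho^3/(1+\rho)$. If $\bar c^2\rho>1/8$, the claim is therefore trivial for large $C$, so assume $\bar c^2\rho\le1/8$.

Set $\mu_i=0$, $\bb_i=\mathbf 0$ and $\bd_i=(\delta,0,\dots,0)'$, and condition on the regressors. Independently for each unit, draw $a$ uniformly from the first $\lceil\ell\rceil$ dates of $\W$. Under the alternative the unit follows the ramp $g_a$. Under the null it follows the step $s_{a+\xi}$, with $\xi$ as in Proposition~\ref{prop:avg}. Let $z_t$ be the unit's first regressor. The two laws of its data are the $P$ and $\widetilde P$ of Lemma~\ref{lem:spread}, with
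\[
\theta_a(t)=\delta z_tg_a(t),\qquad u_a(t)=\delta z_t\{s_{a+\xi}(t)-g_a(t)\},\qquad\epsilon=\bar c^2\rho .
\]
We have $\|\theta_a-\theta_b\|^2\le\bar c^2\delta^2|a-b|\le\bar c^2$. Comparing with a family of identical means in Lemma~\ref{lem:stab} gives $\nu(a,b)\le C/\ell^2$. Moreover $\ip{u_a}{v_b}=0$ when $|a-b|\ge h$. Thus $Q\le C\rho^2(1\wedge h/\ell)$. Since $\rho^2\le1\wedge\rho\le1\wedge h/\ell$,
\[
\E_P\Lambda^2\le C(Q+\rho^4)\le C\rho^2(1\wedge h/\ell)\le C\I .
\]
The Kullback--Leibler divergence is at most the $\chi^2$ divergence and is additive over units. By Pinsker's inequality, the two mixtures are within total variation distance $C\sqrt{N\I}$, for every value of the regressors and hence unconditionally.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:size}}

Put $M_{s,t}:=\phi_s\phi_tm(s-t)$. Since $\phi_0=\phi_B=0$, summation by parts shows that $U_{i,j}$ is a quadratic form in the $B$ observations of its window, with symmetric matrix $\bA$ given by
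\[
A_{s,t}=M_{s-1,t-1}-M_{s-1,t}-M_{s,t-1}+M_{s,t},\qquad1\le s,t\le B .
\]

\begin{lemma}[The quadratic form]\label{lem:A}
The matrix $\bA$ has zero diagonal and $\bA\bi=\mathbf 0$. Under Assumption~\ref{ass:sharp},
\[
\|\bA\|_F^2\le\{1+o(1)\}B\Xi,\qquad\delta^2\max_\tau\|\bA s_\tau\|^2=o(Bh^3),
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{lemma}

\begin{proof}
The diagonal vanishes because $m(0)=m(\pm1)=0$, and the row sums telescope to zero. Let $\dot\phi_s:=\phi_s-\phi_{s-1}$ and $d:=s-t$. The second difference of $m$ is $k(d)\mathbf 1\{d\ne0\}$, so
\[
A_{s,t}=-\phi_s\phi_tk(d)\mathbf 1\{d\ne0\}-\dot\phi_s\phi_t\{m(d)-m(d-1)\}-\phi_s\dot\phi_t\{m(d)-m(d+1)\}+\dot\phi_s\dot\phi_tm(d).
\]
The first term has Frobenius norm at most $\sqrt{B\Xi}$. The increments of $m$ are at most $\sum_{e\ge1}k(e)\le h^2$ in size, so $m(d)\le h^2B$ for $|d|\le B$. Also $\sum_s\dot\phi_s^2=2/B_0$. The other three terms therefore have Frobenius norm at most
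\[
Ch^2B/B_0\le C(h/B)^{1/4}\sqrt{Bh^3}=o(\sqrt{B\Xi}).
\]
Finally, entry $s$ of $\bA s_\tau$ is $M_{s-1,\tau}-M_{s,\tau}$, which is at most $h^2+h^2B|\dot\phi_s|$ in size. Hence $\|\bA s_\tau\|^2\le Ch^4B^2/B_0\le Ch^3B^2$, and $\delta^2B\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We treat $H_0$ and $H_1^*$ together, since the same bounds are needed later. Fix a unit and a window $j$, and let $\theta$ and $\varepsilon$ be the mean and the errors on the window. Let $\mathcal G$ be generated by the unordered collections of errors in each block of the partition that defines $\bPi_j$. The weight $w_{i,j}$ is $\mathcal G$-measurable. Given $\mathcal G$, the entries of $\varepsilon$ are exchangeable, so $\E[\varepsilon\mid\mathcal G]$ is a multiple of $\bi$ and $\E[\varepsilon\varepsilon'\mid\mathcal G]$ is a combination of $\bI$ and $\bi\bi'$. By Lemma~\ref{lem:A},
\begin{equation}\label{eq:cond}
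\E[U_{i,j}\mid\mathcal G]=\theta'\bA\theta .
\end{equation}
If $h_i=1$, then $\theta$ has at most one nonzero increment, and $\theta'\bA\theta=0$ because $m(0)=0$. This proves part (a).

Under $H_1^*$, we have instead
\begin{equation}\label{eq:signal}
\theta'\bA\theta=\delta^2\,\E[\phi_{a_i+\xi-j}\,\phi_{a_i+\xi'-j}\,m(\xi-\xi')]\in[0,\delta^2\Xi],
\end{equation}
and the upper value is attained when $a_i\in\mathcal C_j$. Here we used \eqref{eq:k}, which gives $\E m(\xi-\xi')=\sum_{e\ge1}2k(e)^2=\Xi$. Note that $(\delta^2\Xi)^2=o(Bh^3)$.

Under both hypotheses $\|\bA\theta\|^2=o(Bh^3)$ by Lemma~\ref{lem:A}. Since $\bA$ has zero diagonal, $\varepsilon'\bA\varepsilon=2\sum_t\varepsilon_t\sum_{s<t}A_{s,t}\varepsilon_s$. Burkholder's inequality, applied to the outer and then to the inner sum, gives $\E(\varepsilon'\bA\varepsilon)^4\le C\|\bA\|_F^4$. Likewise $\E(\theta'\bA\varepsilon)^4\le C\|\bA\theta\|^4$. Hence $\E U_{i,j}^4\le C(Bh^3)^2$.

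Write $\psi_i$ as the average over the residues $o$ modulo $B$ of
\begin{equation}\label{eq:offset}
\psi_i^{(o)}:=(Bh^3)^{-1/2}\sum_{j\equiv o}w_{i,j}U_{i,j}.
\end{equation}
The windows with $j\equiv o$ share one projection and have disjoint cores, so $\sum_{j\equiv o}w_{i,j}\le1$. By Jensen's inequality, $(\psi_i^{(o)})^4\le(Bh^3)^{-2}\sum_{j\equiv o}w_{i,j}U_{i,j}^4$. With normal errors, $U_{i,j}$ is independent of the block means, and so $\E\psi_i^4\le C$. In general there are at most $L/B+2$ windows per residue, and so $\E\psi_i^4\le CL/B$.

Let $\sigma_N^2:=\sum_i\E\psi_i^2+N^{2/3}$. In both cases of part (b), $\sum_i\E\psi_i^4=o(N^{4/3})=o(\sigma_N^4)$. By Chebyshev's inequality, the denominator of $\mathcal Z$ is $\sigma_N\{1+o_p(1)\}$. By Lyapunov's theorem, along any sequence of parameter values for which $\sum_i\Var\psi_i/\sigma_N^2\to\tau^2\le1$,
\begin{equation}\label{eq:clt}
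\sigma_N^{-1}\sum_i(\psi_i-\E\psi_i)\to_d\Nn(0,\tau^2).
\end{equation}
Every sequence has such a subsequence. Under $H_0$ the means are zero and $z_\alpha>0$, so part (b) follows.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:omega}}

\begin{proof}
A probability vector on $L$ points has squared norm at least $1/L$. For the upper bound in part (a), take the uniform prior and compare with identical means in Lemma~\ref{lem:stab}, using $\|\bC(s_a-s_b)\|^2\le L$.

Let $\omega_\circ\le\omega$ be the value of \eqref{eq:omega} when $\W$ is replaced by $\{0,\dots,T-1\}$. With $d=|a-b|$ we have $\|\bC(s_a-s_b)\|^2=d(1-d/T)$, which is invariant under rotations modulo $T$. The overlap depends on the means only through their distances, so the criterion in \eqref{eq:omega} is invariant under rotations of $\pi$. It is also convex in $\pi$, being the supremum of $\E[2w_a(Y)-\|w(Y)\|^2]$ over functions $w$ with values in the simplex. The uniform prior is therefore a minimiser, and \eqref{eq:nurep} gives
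\begin{equation}\label{eq:circle}
\omega_\circ=\E\Bigl[\Bigl(\sum_{d\bmod T}e^{X_d-\Var(X_d)/2}\Bigr)^{-1}\Bigr],\qquad X_d=\delta\sqrt T\,\mathbb B(d/T),\quad0\le d<T.
\end{equation}
In the setting of part (c), $T\omega_\circ\to\Omega(\lambda)$ by dominated convergence, the reciprocal of the Riemann sum being at most $\exp\{C_\lambda(1+\sup|\mathbb B|)\}$. Lemma~\ref{lem:enl} with $D=T-L$ gives $\omega_\circ\ge(L/T)e^{-48\delta^2(T-L)}\omega$. Thus $\omega\sim\omega_\circ$, which proves part (c).

For part (b), let $W$ be a two-sided Brownian motion and put $S:=\int_{\R}e^{W(u)-|u|/2}du$. By \citet{Duf}, $\int_0^\infty e^{W(u)-u/2}du$ has the law of $2/E$, with $E$ standard exponential. If $E_1,E_2$ are independent copies of $E$, then $\upsilon:=E_1/(E_1+E_2)$ is uniform and independent of $E_1+E_2$. Hence
\[
\E S^{-1}=\tfrac12\,\E[E_1+E_2]\,\E[\upsilon(1-\upsilon)]=\tfrac16 .
\]

Put $\lambda:=\delta^2T\to\infty$ and index the sum in \eqref{eq:circle} by $-T/2<d\le T/2$. With $u=\delta^2d$, the exponents can be realised jointly as
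\[
W(u)-\frac u\lambda\{W(\lambda/2)-W(-\lambda/2)\}-\frac{|u|}2\Bigl(1-\frac{|u|}\lambda\Bigr).
\]
Almost surely, these are at most $W(u)-|u|/8$ for all $|u|\le\lambda/2$ once $\lambda$ is large. They converge locally uniformly to $W(u)-|u|/2$, and $W(u)=o(|u|)$. So $\delta^2$ times the sum converges to $S$ almost surely, and Fatou's lemma gives $\liminf\omega/\delta^2\ge1/6$.

For the reverse bound, fix $\lambda_0\ge2$ and take the uniform prior on $\lfloor\lambda_0/\delta^2\rfloor$ consecutive dates of $\W$. Dropping $\bC$ changes the squared distances by at most $\lambda_0^2/(\delta^2T)\to0$. By Lemma~\ref{lem:stab}, \eqref{eq:nurep} and dominated convergence as before,
\[
\limsup\frac\omega{\delta^2}\le\int_0^1\E\Bigl[\Bigl(\int_{-x\lambda_0}^{(1-x)\lambda_0}e^{W(u)-|u|/2}du\Bigr)^{-1}\Bigr]dx .
\]
The inner range contains $[0,1]$ or $[-1,0]$. By dominated convergence once more, the right side tends to $\E S^{-1}=1/6$ as $\lambda_0\to\infty$.
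\end{proof}

Passing to subsequences on which $\delta^2L$ is bounded or diverges, parts (a) and (b) imply that
\begin{equation}\label{eq:floor}
\liminf\omega/\delta^2>0\qquad\text{whenever }\delta\to0 .
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of part (a)]
We may assume $\gamma<\infty$. Let $\pi$ attain the minimum in \eqref{eq:omega}. Independently for each unit, draw $a\sim\pi$, and give the unit the path $\delta g_a$ under the alternative and $\delta s_{a+\xi}$ under the null. In both cases choose $\mu_i$ so that the mean vector sums to zero. The two laws of a unit are then the $P$ and $\widetilde P$ of Lemma~\ref{lem:spread}, with
\[
\theta_a=\delta\bC g_a,\qquad u_a=\delta\bC(s_{a+\xi}-g_a),\qquad\epsilon=2\delta^2h\to0 .
\]
Since $\E\ip{u_a}{v_b}^2=\delta^4\operatorname{tr}(\bC\bK_a\bC\bK_b)$,
\[
Q=\frac{\delta^4}2\,\E_P\Bigl\|\bC\sum_a\pp_a\bK_a\bC\Bigr\|_F^2\le\frac{\delta^4}2\,\E_P\sum_{a,b}\pp_a\pp_b\operatorname{tr}(\bK_a\bK_b).
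\]
The matrices $\bK_b$ have nonnegative entries and are translates of each other, so $\sum_b\operatorname{tr}(\bK_a\bK_b)\le\sum_dk(d)^2$. Use $2\pp_a\pp_b\le\pp_a^2+\pp_b^2$, and then Lemma~\ref{lem:stab} with $\|g_a-s_a\|_1\le h$. This gives
\[
Q\le\frac{\delta^4}2\sum_dk(d)^2\sum_a\nu(a,a)\le\frac{\delta^4}2\sum_dk(d)^2\,e^{24\delta^2h}\omega=\{1+o(1)\}\frac{\delta^4h^3\omega}{252}.
\]
By \eqref{eq:floor},
\[
N\epsilon^4=16\,(N\delta^4h^3\omega)(\delta^2/\omega)(\delta^2h)\to0 .
\]
Lemma~\ref{lem:spread} now yields $\limsup N\E_P\Lambda^2\le\gamma^2$ and $N\E_P\Lambda^4\to0$.

Take a subsequence on which $N\E_P\Lambda^2\to\gamma_0^2$, with $0\le\gamma_0\le\gamma$. Under $P^{\otimes N}$, the unit-level copies $\Lambda_i$ satisfy $\max_i|\Lambda_i|\to_p0$, $\sum_i\Lambda_i^2\to_p\gamma_0^2$ and $\sum_i\Lambda_i\to_d\Nn(0,\gamma_0^2)$. The log likelihood ratio $\sum_i\log(1+\Lambda_i)$ therefore converges to $\Nn(-\gamma_0^2/2,\gamma_0^2)$. By Le Cam's third lemma and the Neyman--Pearson lemma, a test of asymptotic level $\alpha$ under $\widetilde P^{\otimes N}$ has asymptotic power at most $\Phi(\gamma_0-z_\alpha)$ under $P^{\otimes N}$. These two laws are mixtures over $H_0$ and $H_1^*$, respectively.
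\end{proof}

\begin{proof}[Proof of part (b)]
Let $F^*:=F(\pi^*)$. We drop the index $i$ from the weights, and write $\E_a$ for the expectation when the unit's ramp starts at $a$.

\emph{Step 1: block means lose nothing for dating.} Fix any $\pi$. In the working model, $\E w_j^2$ is the overlap mass of $\mathcal C_j\times\mathcal C_j$ for the means $\delta\bC\bPi_jg_a$. A ramp is nonconstant on at most two blocks, so $\|\bPi_jg_a-g_a\|_1\le2B$. By Lemma~\ref{lem:stab},
\[
\E w_j^2\ge e^{-48\delta^2B}\,\E[\P(a\in\mathcal C_j\mid Y)^2],\qquad Y\sim\Nn(\delta\bC g_a,\bI).
\]
Let $B_1:=|\mathcal C_j|\sim B$, and obtain $J$ by subtracting from $a$ an independent variable that is uniform on $\{0,\dots,B_1-1\}$. Then $\P(a\in\mathcal C_j\mid Y)=B_1\P(J=j+B_0\mid Y)$ and $\|g_a-s_J\|_1\le B$. Lemma~\ref{lem:enl} with $D=B$ gives
\begin{equation}\label{eq:Fstar}
F^*\ge\frac{B_1^2}B\,\frac L{L+B}\,e^{-96\delta^2B}\omega=\{1+o(1)\}B\omega .
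\end{equation}
By \eqref{eq:floor} and $\gamma>0$, the sequence $N(h\omega)^3$ is bounded away from zero. Since $B/h\to\infty$, it follows that
\begin{equation}\label{eq:ridge}
N^{1/3}F^*\to\infty .
\end{equation}

\emph{Step 2: the weights work at every date.} For arbitrary $[0,1]$-valued functions $w_j$ of $\bC\bPi_j\by$, put
\[
\mathsf m_a(w):=B^{-1}\sum_{j:\,a\in\mathcal C_j}\E_aw_j,\qquad\mathsf v_a(w):=B^{-1}\sum_j\E_aw_j^2,\qquad\mathsf r_a:=2\mathsf m_a-\mathsf v_a .
\]
Conditional expectations minimise mean squared error. Hence $\sum_a\pi_a\mathsf r_a(w)$ is maximised by the weights $w^\pi$ in \eqref{eq:w}, and the maximum is $F(\pi)$. In particular $F$ is convex, and it is continuous by bounded convergence. Fix $a\in\W$ and let $\pi^\tau$ be the mixture of $\pi^*$ and the point mass at $a$, with weights $1-\tau$ and $\tau$. Then
\[
F^*\le F(\pi^\tau)\le(1-\tau)F^*+\tau\,\mathsf r_a(w^{\pi^\tau}),
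\]
so $\mathsf r_a(w^{\pi^\tau})\ge F^*$. Letting $\tau\downarrow0$ shows that the weights used by the test satisfy
\begin{equation}\label{eq:equal}
2\mathsf m_a-\mathsf v_a\ge F^*\qquad\text{for every }a\in\W .
\end{equation}

\emph{Step 3: moments.} By \eqref{eq:cond} and \eqref{eq:signal},
\begin{equation}\label{eq:mean}
\E\psi_i\ge\delta^2\Xi\,(Bh^3)^{-1/2}\,\mathsf m_{a_i}.
\end{equation}
For a fixed residue $o$, the $U_{i,j}$ with $j\equiv o$ are independent of each other and of their weights. By Lemma~\ref{lem:A}, each has variance $2\|\bA\|_F^2+4\|\bA\theta\|^2\le\{2+o(1)\}B\Xi$. At most two have a nonzero mean, and by \eqref{eq:signal} the squared means are $o(B\Xi)$. Conditioning on the weights in \eqref{eq:offset} gives
\[
\E(\psi_i^{(o)})^2\le\{2+o(1)\}\,\Xi h^{-3}\sum_{j\equiv o}\E w_j^2 .
\]
Averaging over $o$ and using Jensen's inequality, we obtain, uniformly over $H_1^*$,
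\begin{equation}\label{eq:second}
\E\psi_i^2\le\{2+o(1)\}\,\Xi h^{-3}\,\mathsf v_{a_i}.
\end{equation}

\emph{Step 4: power.} Take any sequence of parameter values in $H_1^*$. Let $\bar{\mathsf m}$ and $\bar{\mathsf v}$ be the averages of $\mathsf m_{a_i}$ and $\mathsf v_{a_i}$ over units, and put $\Delta_N:=\sum_i\E\psi_i$. By \eqref{eq:ridge} and \eqref{eq:second}, there is a sequence $\eta_N\to0$ such that
\[
\sigma_N^2\le\{2+o(1)\}N\Xi h^{-3}(\bar{\mathsf v}+\eta_NF^*).
\]
By \eqref{eq:equal} and the inequality of arithmetic and geometric means,
\[
\bar{\mathsf m}\ge\tfrac12\{(\bar{\mathsf v}+\eta_NF^*)+(1-\eta_N)F^*\}\ge\sqrt{(\bar{\mathsf v}+\eta_NF^*)(1-\eta_N)F^*}.
\]
Combining these bounds with \eqref{eq:mean}, \eqref{eq:Fstar} and $\Xi\sim h^3/126$,
\[
\frac{\Delta_N}{\sigma_N}\ge\{1+o(1)\}\sqrt{\frac{N\delta^4\Xi F^*}{2B}}\ge\{1+o(1)\}\sqrt{\frac{N\delta^4h^3\omega}{252}} .
\]

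Pass to a subsequence on which $\Delta_N/\sigma_N\to\gamma'\in[\gamma,\infty]$ and \eqref{eq:clt} holds. If $\gamma'=\infty$, the power tends to one. Suppose $\gamma'<\infty$. Since $\bar{\mathsf m}\ge F^*/2$, \eqref{eq:mean} and \eqref{eq:Fstar} show that $\Delta_N/\sqrt{NF^*}$ is bounded away from zero. By \eqref{eq:ridge}, it follows that $N^{2/3}=o(\sigma_N^2)$. Also $0\le\E\psi_i\le C$, so $\sum_i(\E\psi_i)^2\le C\Delta_N=o(\sigma_N^2)$. Hence $\tau=1$ in \eqref{eq:clt}, and the power tends to $\Phi(\gamma'-z_\alpha)\ge\Phi(\gamma-z_\alpha)$.

We conclude that $\liminf\,\inf_{H_1^*}\P(\mathcal Z>z_\alpha)\ge\Phi(\gamma-z_\alpha)$. The reverse inequality follows from Theorem~\ref{thm:size} and part (a).
\end{proof}

\end{document}
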